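# Carrying the Threshold Forward: A Correction and a Short Proof of the Regret Bound for Value-Equivalent Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-equivalent sampling for reinforcement learning (VSRL) explores by pursuing a lossy compression of its environment, recomputed in each episode at a fixed distortion threshold $D$. The main result of Arumugam and Van Roy bounds its Bayesian regret by $\sqrt{\overline\Gamma K\mathcal R_1(D)}+2KH\sqrt D$. We show that this result is false as stated: on a family of finite problems with horizon one, its hypotheses hold and the regret exceeds the bound by an unbounded factor. We then change one line of the algorithm, so that each episode's threshold is the posterior expected distortion of the previous compression. For this algorithm we give a short, self-contained proof of the same bound, with the same constants, hypothesis and generality. We also prove bounds for the unmodified algorithm under two alternative hypotheses.

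## 1 Introduction

An agent facing a complicated environment may do better by learning a simplified model than by learning the true one. Arumugam and Van Roy [1] formalize this by combining posterior sampling [12, 16], value equivalence [8] and rate-distortion theory. Their algorithm, VSRL, pursues the least informative model whose expected distortion is at most $D$. Their main result [1, Corollary 1] asserts that, over $K$ episodes of horizon $H$,

$$
\mathrm{BayesRegret}(K)\le\sqrt{\overline\Gamma K\,\mathcal R_1(D)}+2KH\sqrt D. \tag{1}
$$

Here $\overline\Gamma$ bounds the information ratios and $\mathcal R_1$ is the rate-distortion function of the prior.

The argument for (1) treats one episode's compression as a feasible choice in the next. However, a constraint that holds on average before an observation can fail after it. The following example exploits this.

**Example 1 (A Bandit with Irrelevant Detail).** Fix $K\ge100$ and put $N=2K$, $\varepsilon=1/K$ and $D=\varepsilon^2/4$. There are $N$ states and $N$ actions, and $H=1$. The initial state and all transitions are uniform over states. Draw independently a bit $B\sim\mathrm{Bernoulli}(1/4)$, a uniform action $\theta$, and, for each state $s$, a uniform sign $X_s$ and a bit $Y_s\sim\mathrm{Bernoulli}(1/N)$. The true reward function is

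$$
r^\star(s,a)=
\begin{cases}
\frac14+\frac12\mathbf 1\{a=\theta\}+\varepsilon X_s, & B=1,\\[2pt]
2\varepsilon Y_s, & B=0.
\end{cases}
$$

Under the prior, discarding the signs costs exactly $D$, so $\mathcal R_1(D)$ is small. Once the agent observes that $B=1$, discarding them costs $4D$, and a fixed threshold forces the compression to describe them. The agent then gains information about its compression at a steady rate, although this information does not help it find $\theta$.

We prove that Example 1 refutes (1) for VSRL, so the published statement admits no proof, simple or otherwise. What we prove in its place is (1) for VSRL with a threshold that is updated along with the posterior. The previous compression is then feasible by definition, and the proof takes a few lines.

Sections 2 and 3 fix notation, Section 4 gives both versions of the algorithm, and Section 5 states the results. Related work, discussion and complete proofs are in the appendices.

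## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and use natural logarithms. Entropy, mutual information and binary entropy are denoted by $\mathbb H$, $\mathbb I$ and $h_2$. We use the following textbook facts [13].

- **Chain rule.** $\mathbb I(Z;X,Y)=\mathbb I(Z;X)+\mathbb I(Z;Y\mid X)$.
- **Data processing.** If $X\to Y\to Z$ is a Markov chain, then $\mathbb I(X;Z)\le\mathbb I(X;Y)$.
- **Fano's inequality.** If a binary variable $W$ can be guessed from $Z$ with error probability at most $p\le\frac12$, then $\mathbb I(Z;W)\ge\mathbb H(W)-h_2(p)$.
- **Semicontinuity.** On Polish spaces, mutual information is lower semicontinuous under weak convergence of the joint law.

The proof of the corrected bound needs only the first.

## 3 Problem Formulation

We work in the setting of [1]. The state space $\mathcal S$, action space $\mathcal A$, initial distribution and horizon $H$ are known. Neither space need be finite. A Markov decision process (MDP) $M$ is specified by a deterministic reward function $r:\mathcal S\times\mathcal A\to[0,1]$ and a transition kernel $T$. For a one-step policy $\mu$, its Bellman operator is

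$$
\mathcal B^\mu_MV(s)=\mathbb E_{a\sim\mu(\cdot\mid s)}\big[r(s,a)+\mathbb E_{s'\sim T(\cdot\mid s,a)}V(s')\big].
$$

A policy $\pi=(\pi_1,\dots,\pi_H)$ has values $V^\pi_{M,h}=\mathcal B^{\pi_h}_MV^\pi_{M,h+1}$, with $V^\pi_{M,H+1}=0$. We write $V^\pi_M$ for the mean of $V^\pi_{M,1}$ under the initial distribution, $\pi^\star_M$ for a deterministic optimal policy, and $V^\star_M$ for its value. As in [1], we assume that the conditional distributions and optimizers we refer to exist and are measurable.

The true MDP $M^\star$ is drawn from an arbitrary prior. In episode $k$ the agent samples an MDP $M_k$, executes $\pi^{(k)}=\pi^\star_{M_k}$ and observes a trajectory $\tau_k$. Put $O_k=(M_k,\tau_k)$ and $H_k=(O_1,\dots,O_{k-1})$. Recording the agent's own samples in the history does not alter the posterior of $M^\star$.

The symbols $\mathbb P_k$, $\mathbb E_k$ and $\mathbb I_k$ indicate conditioning on the realized history, so that $\mathbb E[\mathbb I_k(X;Y)]=\mathbb I(X;Y\mid H_k)$. Performance is measured by

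$$
\mathrm{BayesRegret}(K)=\sum_{k=1}^K\mathbb E\big[V^\star_{M^\star}-V^{\pi^{(k)}}_{M^\star}\big].
$$

## 4 Satisficing with a Carried Threshold

### 4.1 Value Equivalence and Rate-Distortion

Throughout, we make the assumptions of [1, Corollary 1] on the classes $\Pi$ and $\mathcal V$. The class $\Pi$ of one-step policies contains all deterministic ones. The function class $\mathcal V$ contains $V^\pi_{M,h}$ for every $\pi\in\Pi^H$, every $h\in[H+1]$ and every possible value $M$ of $M^\star$. The distortion between two MDPs is

$$
d(M,\widehat M)=\sup_{\mu\in\Pi,\ V\in\mathcal V}\big\|\mathcal B^\mu_MV-\mathcal B^\mu_{\widehat M}V\big\|_\infty^2 .
$$

A *target* for episode $k$ is a random MDP $Z\sim q(\cdot\mid M^\star)$, where the channel $q$ is determined by $H_k$. The agent never observes $Z$, and the channel's noise is independent of the interaction. Thus

$$
Z\perp O_k\mid(M^\star,H_k). \tag{2}
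$$

The rate-distortion function of episode $k$ is

$$
\mathcal R_k(D)=\inf_q\big\{\mathbb I_k(M^\star;Z):\ \mathbb E_k[d(M^\star,Z)]\le D\big\}.
$$

### 4.2 Value-Equivalent Sampling

**Algorithm 1.** Set $D_1=D$. For $k=1,\dots,K$:

1. Choose any channel $q_k$ attaining $\mathcal R_k(D_k)$, and denote its target by $\widetilde M_k$.
2. Draw an MDP from the posterior and pass it through $q_k$ to obtain $M_k$.
3. Execute $\pi^\star_{M_k}$, observe $\tau_k$ and update the posterior.
4. Set the next threshold by one of two rules:

$$
\text{VSRL [1]:}\quad D_{k+1}=D,
\qquad\qquad
\text{Carried VSRL:}\quad D_{k+1}=\mathbb E_{k+1}\big[d(M^\star,\widetilde M_k)\big].
$$

Given $H_k$, the sample $M_k$ has the law of $\widetilde M_k$ and is independent of $(M^\star,\widetilde M_k)$. By (2), the carried threshold is the expected distortion of the old channel under the new posterior, so the agent can compute it.

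## 5 Regret Analysis

For either algorithm, define the satisficing regret and the information ratio exactly as in [1]:

$$
\delta_k=\mathbb E_k\big[V^\star_{\widetilde M_k}-V^{\pi^{(k)}}_{\widetilde M_k}\big],
\qquad
\Gamma_k=\frac{\delta_k^2}{\mathbb I_k(\widetilde M_k;O_k)}.
$$

The hypothesis $\Gamma_k\le\overline\Gamma$ means that $\delta_k^2\le\overline\Gamma\,\mathbb I_k(\widetilde M_k;O_k)$ almost surely.

### 5.1 An Information-Theoretic Bayesian Regret Bound

**Theorem 1.** *For any prior and any $D\ge0$, if Carried VSRL has $\Gamma_k\le\overline\Gamma$ for all $k\in[K]$, then*

$$
\mathrm{BayesRegret}(K)\le\sqrt{\overline\Gamma K\,\mathcal R_1(D)}+2KH\sqrt D .
$$

When $D=0$, every carried threshold is zero almost surely. In that case Theorem 1 applies to VSRL itself.

The capacity-sensitive form of the bound follows at once. Suppose that $\mathcal D_1(R)$ is the minimum prior distortion among channels of rate at most $R$. Then $\mathcal R_1(\mathcal D_1(R))\le R$, so starting from $D=\mathcal D_1(R)$ gives the bound $\sqrt{\overline\Gamma KR}+2KH\sqrt{\mathcal D_1(R)}$.

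### 5.2 Failure of the Bound at a Fixed Threshold

The next result shows that a correction is necessary, and that larger constants would not suffice.

**Theorem 2.** *In Example 1, let $\Pi$ be the deterministic one-step policies and let $\mathcal V=[0,1]^{\mathcal S}$. There is a choice of minimizing channels for which VSRL has*

$$
\mathcal R_1(D)\le\log(8K),\qquad
\Gamma_k\le16\ \text{ for all }k\in[K],\qquad
\mathrm{BayesRegret}(K)\ge K/16,
$$

*and every $\Gamma_k$ has a strictly positive denominator.*

The analysis in [1] allows any minimizing channel, so all of its hypotheses are met. It would bound the regret by $4\sqrt{K\log(8K)}+1$. At $K=10^5$ this is below $4700$, while the regret is at least $6250$. The ratio of the two diverges as $K\to\infty$.

### 5.3 Performance Guarantees at a Fixed Threshold

One can also keep the algorithm and change the hypothesis.

**Theorem 3.** *Run VSRL with any prior and any $D\ge0$.*

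*(a) If $\delta_k^2\le\overline\Gamma\,\mathbb I_k(\widetilde M_1;O_k)$ almost surely for all $k\in[K]$, then (1) holds.*

*(b) Suppose that, for all $k\in[K]$ and every target $Z$ with the same conditional law as $M_k$ given $H_k$,*

$$
\Big(\mathbb E_k\big[V^{\pi^\star_Z}_{M^\star}-V^{\pi^{(k)}}_{M^\star}\big]\Big)^2\le\overline\Gamma\,\mathbb I_k(Z;O_k)\quad\text{almost surely}.
$$

*Then $\mathrm{BayesRegret}(K)\le\sqrt{\overline\Gamma K\,\mathcal R_1(D)}+4KH\sqrt D$.*

Part (a) counts only information about the first target. Part (b) is the MDP analogue of the hypothesis used for bandits in [2], which bounds the ratio for all probability-matched targets.

## 6 Conclusion

The bound (1) charges all of an agent's learning to the rate of its first compression. A fixed threshold can force later compressions to include detail that the first one omitted, and the bound then fails. Carrying the threshold forward prevents this and gives (1) with its original constants. We have not determined the best constant in Theorem 3(b). Like [1], we assume a bound on the information ratio and do not derive one.

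## A Related Work

The information ratio, and its use with the chain rule and the Cauchy–Schwarz inequality, are due to Russo and Van Roy [14]. They later extended the method to a fixed satisficing target and connected it to rate-distortion theory [15]. Theorem 3(a) is a direct application of that argument. Dong and Van Roy [6] analyze Thompson sampling through auxiliary targets that depend on the environment only through one fixed statistic, and we borrow this idea for Theorem 3(b). Related surrogate constructions for MDPs appear in [9, 11].

The closest predecessor of Theorem 1 is the bandit analysis in [2], which also allows a moving target. The chain-rule identity in our proof appears there and in [1]. The algorithm of [2] fixes a Lagrange multiplier instead of a threshold, so our counterexample does not affect it. Its proof telescopes a weighted sum of rate and distortion, tunes the multiplier to $K/\overline\Gamma$, and loses a factor of two in the information term. Ours telescopes the rate alone and needs no multiplier or tuning.

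Letting distortion vary with side information while constraining its average is the basis of Gray's conditional rate-distortion theory [7]. Replacing a fixed constraint level by a conditional expectation is a known device in stochastic control [4, 5]. Our comparison of values in two MDPs is a form of the simulation lemma [10]. We claim none of these ideas as new. We know of no earlier counterexample to (1), and of no earlier use of a carried threshold in value-equivalent sampling.

## B Discussion

### B.1 The Gap in the Original Argument

The proof of [1, Lemma 5] observes that $\mathbb E_k\big[\mathbb E_{k+1}[d(M^\star,\widetilde M_k)]\big]\le D$. It then uses $\widetilde M_k$ as a competitor in the infimum defining $\mathcal R_{k+1}(D)$. That step requires the inner expectation to be at most $D$ for almost every history, which does not follow.

The lemma's consequence, that the total information gain is at most $\mathcal R_1(D)$ [1, Lemma 6], is false. In Example 1, Appendix D shows that this total is at least $(K-1)/64$, whereas $\mathcal R_1(D)\le\log(8K)$.

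When $H=1$, the alternative distortion $d_{Q^\star}$ of [1] equals $\|r-\widehat r\|_\infty^2$, and Appendix D applies to it unchanged. The example therefore also refutes [1, Corollary 2], which is restated in [3].

### B.2 What the Correction Requires

For $k\ge2$, the proof of Theorem 1 uses only that $q_k$ has no greater rate and no greater distortion than $q_{k-1}$ under the current posterior. Keeping $q_{k-1}$ always meets both conditions. Exact minimization is therefore needed only in the first episode.

The correction does not make Example 1 easy, since the lower bound of $K/16$ holds for every agent. It ensures that this difficulty appears in $\overline\Gamma$.

## C Proof of Theorem 1

Put $g_k=\mathbb I(\widetilde M_k;O_k\mid H_k)$ and $J_k=\mathbb I(\widetilde M_k;M^\star\mid H_k)$, with $J_{K+1}=0$.

**Rate and distortion.** By (2) and the chain rule,

$$
J_k=\mathbb I(\widetilde M_k;M^\star,O_k\mid H_k)
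=g_k+\mathbb I(\widetilde M_k;M^\star\mid H_{k+1})
\ge g_k+J_{k+1}.
$$

For $k<K$, the inequality holds because $q_k$ is feasible in episode $k+1$ by the definition of $D_{k+1}$, and $q_{k+1}$ has the least rate among feasible channels. For $k=K$ it is nonnegativity. Hence $\sum_kg_k\le J_1=\mathcal R_1(D)$.

Also $\mathbb E\,d(M^\star,\widetilde M_{k+1})\le\mathbb E\,D_{k+1}=\mathbb E\,d(M^\star,\widetilde M_k)$, so $\mathbb E\,d(M^\star,\widetilde M_k)\le D$ for every $k$.

**Values.** For an MDP $Z$ and a deterministic policy $\pi$, let $e_h=\|V^\pi_{M^\star,h}-V^\pi_{Z,h}\|_\infty$. Add and subtract $\mathcal B^{\pi_h}_ZV^\pi_{M^\star,h+1}$. Since $V^\pi_{M^\star,h+1}\in\mathcal V$ and Bellman operators are nonexpansive in the supremum norm, we get $e_h\le\sqrt{d(M^\star,Z)}+e_{h+1}$. As $e_{H+1}=0$,

$$
|V^\pi_{M^\star}-V^\pi_Z|\le H\sqrt{d(M^\star,Z)}. \tag{3}
$$

Maximizing over $\pi$ gives the same bound for $|V^\star_{M^\star}-V^\star_Z|$.

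**Regret.** Apply both bounds with $Z=\widetilde M_k$, and then the inequalities of Jensen and Cauchy–Schwarz:

$$
\begin{aligned}
\mathrm{BayesRegret}(K)
&\le\sum_{k=1}^K\mathbb E\Big[\delta_k+2H\sqrt{d(M^\star,\widetilde M_k)}\Big]\\
&\le\sum_{k=1}^K\sqrt{\overline\Gamma g_k}+2KH\sqrt D
\ \le\ \sqrt{\overline\Gamma K\,\mathcal R_1(D)}+2KH\sqrt D .\qquad\blacksquare
\end{aligned}
\tag{4}
$$

## D Proof of Theorem 2

Since $H=1$, the class $\mathcal V=[0,1]^{\mathcal S}$ contains every value function of every MDP. Taking $V=0$ in the definition of $d$ gives

$$
d(M,\widehat M)\ge\|r-\widehat r\|_\infty^2, \tag{5}
$$

with equality when the transitions agree.

Minimizing channels exist. Indeed, each posterior has finite support, the space of MDPs is compact, and $d$ is continuous. The feasible channels thus form a nonempty, weakly compact set on which the rate is lower semicontinuous. Only finitely many posteriors can arise, so the selection is measurable.

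**The initial rate.** Consider the channel that deletes the terms $\varepsilon X_s$ and changes nothing else. Its expected distortion is $\varepsilon^2\,\mathbb P(B=1)=D$, and its rate is the entropy of its output. Using $Nh_2(1/N)\le\log N+1$ and $h_2(1/4)<0.563$,

$$
\mathcal R_1(D)\le h_2(\tfrac14)+\tfrac14\log N+\tfrac34Nh_2(\tfrac1N)\le\log N+1.313\le\log(8K).
$$

**The regret.** Condition on $B=1$, the signs, all sampled states and the agent's internal randomness. The action $\theta$ remains uniform. Up to and including its first play of $\theta$, the agent follows a fixed sequence of actions, namely the one it would follow if the bonus $\frac12$ were never paid.

This sequence has length $K$, so it misses $\theta$ with probability at least $1-K/N=\frac12$. In that event the agent loses $\frac12$ in each episode. Therefore

$$
\mathrm{BayesRegret}(K)\ge\tfrac14\cdot\tfrac12\cdot\tfrac K2=\tfrac K{16}.
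$$

**The ratio in the first episode.** We always have $0\le\delta_k\le1$. True rewards are at most $0.02$ when $B=0$ and at least $0.24$ when $B=1$, so $\tau_1$ reveals $B$.

Guess $B$ from $\widetilde M_1$ by comparing its reward at a fixed state-action pair with $0.13$. By (5), an error forces $d(M^\star,\widetilde M_1)\ge1/100$. By Markov's inequality, this has probability at most $100D\le1/400$. Data processing and Fano's inequality give

$$
\mathbb I(\widetilde M_1;O_1)\ge\mathbb I(\widetilde M_1;B)\ge h_2(\tfrac14)-h_2(\tfrac1{400})>\tfrac12 .
$$

Hence $\Gamma_1\le2$.

**The ratio in later episodes.** Fix $k\ge2$ and a history $H_k$, which determines $B$. Let $U$ be the set of states that have not yet begun an episode. Then $|U|\ge N/2$. No reward has been observed in these states, so $(X_s,Y_s)_{s\in U}$ retains its prior law. Markov's inequality gives

$$
\mathbb P_k(E)\ge\tfrac34,\qquad\text{where }E=\{d(M^\star,\widetilde M_k)<\varepsilon^2\}. \tag{6}
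$$

The initial state $S$ of episode $k$ is uniform and independent of $(H_k,M^\star,\widetilde M_k)$.

*Case $B=1$.* The possible rewards $\frac14\pm\varepsilon$ and $\frac34\pm\varepsilon$ are at least $2\varepsilon$ apart. On $E$, rounding the rewards of $\widetilde M_k$ to the nearest of these values recovers $r^\star$, and hence every sign. By (6) and Fano's inequality,

$$
\mathbb I_k(\widetilde M_k;X_s)\ge\log2-h_2(\tfrac14)>\tfrac18\qquad(s\in U).
$$

The trajectory reveals $(S,X_S)$, so

$$
\mathbb I_k(\widetilde M_k;O_k)\ge\mathbb I_k(\widetilde M_k;X_S\mid S)
=\frac1N\sum_{s}\mathbb I_k(\widetilde M_k;X_s)\ge\frac1{16}.
$$

Thus $\Gamma_k\le16$, whichever minimizer is used.

*Case $B=0$.* Here true rewards do not depend on the action. Take any minimizing channel and modify its output: replace each reward $\widehat r(s,a)$ by $\widehat r(s,1)$, and replace the transitions by the uniform ones. Distortion does not increase, by (5), and rate does not increase, by data processing. The result is again a minimizer, and we choose it as $q_k$. Every policy is optimal in each of its outputs, so $\delta_k=0$.

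It remains to show that the denominator is positive. The trajectory reveals $(S,Y_S)$, so

$$
\mathbb I_k(\widetilde M_k;O_k)\ge\frac1N\sum_s\mathbb I_k(\widetilde M_k;Y_s).
$$

Suppose that the left side is zero. Then $\widetilde M_k$ is independent of each $Y_s$ under $\mathbb P_k$. Let $\sigma$ be the first state in $U$ that maximizes the reward of $\widetilde M_k$ over $U$. Independence gives

$$
\mathbb P_k(Y_\sigma=1)=\sum_{s\in U}\mathbb P_k(\sigma=s)\,\mathbb P_k(Y_s=1)=\frac1N .
$$

On $E$, however, the reward of $\widetilde M_k$ exceeds $\varepsilon$ exactly at the states with $Y_s=1$. So $Y_\sigma=1$ whenever $E$ occurs and $Y_s=1$ for some $s\in U$. By (6),

$$
\mathbb P_k(Y_\sigma=1)\ge\tfrac34-(1-\tfrac1N)^{N/2}\ge\tfrac34-e^{-1/2}>0.14>\tfrac1N .
$$

This is a contradiction. The denominator is therefore positive, and $\Gamma_k=0$. $\blacksquare$

## E Proof of Theorem 3

VSRL satisfies $\mathbb E\,d(M^\star,\widetilde M_k)\le D$ by construction, and (3) does not depend on the algorithm. Put $g_k'=\mathbb I(\widetilde M_1;O_k\mid H_k)$. The first target is independent of the whole interaction given $M^\star$, so the chain rule and data processing give

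$$
\sum_{k=1}^Kg'_k=\mathbb I(\widetilde M_1;H_{K+1})\le\mathbb I(\widetilde M_1;M^\star)=\mathcal R_1(D). \tag{7}
$$

Part (a) is now the calculation (4), with $g'_k$ in place of $g_k$.

For part (b), draw $Z_k\sim\mathbb P_k(\widetilde M_k\in\cdot\mid\widetilde M_1)$ using fresh randomness. This is a target for episode $k$, because its channel is $q_1$ followed by a kernel determined by $H_k$. Given $H_k$, it has two properties:

- The pairs $(\widetilde M_1,Z_k)$ and $(\widetilde M_1,\widetilde M_k)$ have the same law. In particular, $Z_k$ has the law of $M_k$.
- $Z_k\to\widetilde M_1\to O_k$ is a Markov chain, so $\mathbb I(Z_k;O_k\mid H_k)\le g'_k$.

The function $\rho=\sqrt d$ is a supremum of pseudometrics and so satisfies the triangle inequality. By the first property,

$$
\begin{aligned}
\mathbb E\rho(M^\star,Z_k)
&\le\mathbb E\rho(M^\star,\widetilde M_1)+\mathbb E\rho(\widetilde M_1,\widetilde M_k)\\
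&\le2\,\mathbb E\rho(M^\star,\widetilde M_1)+\mathbb E\rho(M^\star,\widetilde M_k)\le3\sqrt D .
\end{aligned}
$$

Two applications of (3) give

$$
\mathbb EV^\star_{M^\star}
\le\mathbb EV^\star_{\widetilde M_k}+H\sqrt D
=\mathbb EV^\star_{Z_k}+H\sqrt D
\le\mathbb EV^{\pi^\star_{Z_k}}_{M^\star}+4H\sqrt D .
$$

Subtract $\mathbb EV^{\pi^{(k)}}_{M^\star}$ and apply the hypothesis to $Z_k$. By Jensen's inequality and the second property, the expected regret of episode $k$ is at most $\sqrt{\overline\Gamma g'_k}+4H\sqrt D$. Summing over $k$ and using the Cauchy–Schwarz inequality with (7) completes the proof. $\blacksquare$
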